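# Approximating Matched Triples Within Three Halves When Fine Balance May Miss by a Few Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational study with two comparison groups may be built from matched triples, each containing a treated unit and one unit from each comparison group. When the groups differ in size and a nominal covariate is to be finely balanced, the known polynomial-time algorithm guarantees at most twice the minimum total distance. We ask what happens to this factor if each category may miss its target by a few units. The answer is 3/2. When distances satisfy the triangle inequality, a deterministic polynomial-time algorithm matches every treated unit at a total distance at most 3/2 times that of the best triples with near-fine balance. No category of either comparison group falls more than nine units short, whatever the sizes of the groups or the number of categories. Unless P = NP, no polynomial-time algorithm attains a smaller constant factor with any fixed tolerance, even for Euclidean distance computed from two covariates. For $p$ nominal covariates that can be balanced simultaneously, the factor 3/2 is attained with a tolerance of $12p$ units.

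**Keywords:** Approximation algorithm; fine balance; hardness of approximation; iterative rounding; matching; multiple control groups.

## 1 The cost of fine balance with two comparison groups

### 1.1 What is known about pairs and triples

A match is finely balanced if a nominal covariate has the same distribution in every matched group. For pairs, this requirement creates no computational difficulty. A minimum cost flow yields the closest pairs with fine balance, or with near-fine balance when some category has too few controls; see Rosenbaum, Ross and Silber (2007) and Yang et al. (2012).

Finding the closest triples is NP-hard. For three groups of equal size, with distances obeying the triangle inequality, Crama and Spieksma (1992) come within a factor 4/3 of the minimum. They let each group in turn serve as the anchor to which the others are matched. Karmakar, Small and Rosenbaum (2019) treat the problem that arises in observational studies, with unequal groups and near-fine balance. Their algorithm must be anchored at the smallest group. For triples it has factor 2, and they show that it can be this far from optimal.

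Other work has different aims. Nattino et al. (2021) improve a given set of triples by rematching one group at a time. Zubizarreta (2012) expresses balance constraints, with tolerances if desired, in a mixed integer program, which has no polynomial time bound. Hochbaum, Levin and Rao (2020) show that exact fine balance for two covariates makes even pair matching NP-hard.

### 1.2 A tolerance of a few units

An investigator who wants 400 controls from a category will seldom object to 395. Does this concession buy a better guarantee for triples, and if so, how much better? The question does not seem to have been raised.

Proposition 1 in §3 shows that a tolerance of nine units per category lowers the factor from 2 to 3/2. Proposition 2 in §4 shows that, unless P = NP, no fixed tolerance lowers it further. Both results compare a design with the best design that has near-fine balance with no tolerance. Both concern blocks with one unit from each group. The algorithm uses all three triangle inequalities within a triple, whereas Karmakar et al. need only one.

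The algorithm solves a sequence of linear programs, discarding a balance constraint once few of its units are undecided. This device is due to Beck and Fiala (1981); see Király, Lau and Singh (2012) and Lau, Ravi and Singh (2011) for its use in optimization. By itself it is not enough here. For matchings with color constraints, Mastrolilli and Stamoulis (2014) note that rounding the natural linear program cannot give a constant additive violation without a loss in the objective. The new step is to round two designs together and to charge the loss on each troublesome path to only one of them.

## 2 Motivating example: Anchoring at a larger group

### 2.1 Without categories

Call the groups $\mathcal I$, $\mathcal J$ and $\mathcal K$, with $\mathcal I$ the smallest. In the best design, let $d_1$, $d_2$ and $d_3$ be the total distances between $\mathcal I$ and $\mathcal J$, between $\mathcal I$ and $\mathcal K$, and between $\mathcal J$ and $\mathcal K$. The three sides of a triple sum to at most twice any two of them. So anchoring at $\mathcal I$ costs at most $2(d_1+d_2)$, which is poor when $d_3$ is small.

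If there are no categories, one can anchor at $\mathcal J$ even though only part of $\mathcal J$ is used. Send a minimum cost flow from $\mathcal I$ through $\mathcal J$ to $\mathcal K$, with capacity one at every unit. The resulting triples cost at most $2(d_1+d_3)$. Anchoring at $\mathcal K$ costs at most $2(d_2+d_3)$. As in Crama and Spieksma's argument, the average of these three bounds is $\frac43(d_1+d_2+d_3)$. Such a flow, however, does not control the categories of the middle group.

### 2.2 With categories

Suppose $\mathcal J$ contains $a_1,\ldots,a_n$ in one category and $b_1,\ldots,b_n$ in another, and $n/2$ of each are wanted. Let $i_r\in\mathcal I$ be close only to $a_r$ and $b_r$. Let $k_r\in\mathcal K$ be close only to $b_r$ and $a_{r+1}$, with subscripts modulo $n$. A fractional flow along close pairs can use half of every $a_r$ and $b_r$, and it is perfectly balanced. An integer flow along close pairs uses all of the $a$'s or all of the $b$'s, so it misses by $n/2$.

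A remedy is to use the flow only to decide which $k$ accompanies each $i$. Each $k_r$ then chooses afresh between $b_r$ and $a_{r+1}$. These $n$ choices do not interact, so they can be balanced, and the triangle inequality limits their cost. The remedy is needed for paths with both ends in the anchor group, such as $b_r,k_r,a_{r+1}$. No path has both ends in $\mathcal J$ and also both ends in $\mathcal K$, and this will produce the factor 3/2.

## 3 Problem, algorithm, and guarantee

### 3.1 Triples and distances

The disjoint groups $\mathcal I$, $\mathcal J$, $\mathcal K$ have sizes $I\le J\le K$. Units $z$ and $z'$ in different groups have a finite rational distance $\delta(z,z')=\delta(z',z)\ge0$. For every triple $(i,j,k)\in\mathcal I\times\mathcal J\times\mathcal K$, we assume that each of its three sides is at most the sum of the other two. The distance of a triple is the sum of its sides. It is therefore at least twice any one side, and at most twice the sum of any two.

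A *design* $\mathcal B$ consists of $I$ disjoint triples. Its distance $\delta_{\mathcal B}$ is the sum of their distances.

### 3.2 Near-fine balance and shortfall

Every unit belongs to one of $C$ categories. Let $f_c$ be the smallest of the three numbers of units that category $c$ has in $\mathcal I$, $\mathcal J$ and $\mathcal K$. A *cell* $A$ is the set of units of one category in $\mathcal J$, or of one category in $\mathcal K$. Its *target* is $f(A)=f_c$.

The *shortfall* of a design in $A$ is the amount, if any, by which the number of units it uses from $A$ falls below $f(A)$. A design is *near-fine* if it has no shortfall in any cell. Such a design always exists. Fine balance is feasible when $\sum_c f_c=I$, and a near-fine design then uses exactly $f(A)$ units from each cell.

Let $\overline{\mathcal B}$ be a near-fine design of minimum distance. Write $\delta_{\overline{\mathcal B}}=d_1+d_2+d_3$, with the three terms defined as in §2.1.

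### 3.3 Fractional matches and released paths

An *array* $x$ assigns a number in $[0,1]$ to each pair, or edge, joining two specified groups. The *total* $x(z)$ is the sum of the entries on edges at $z$, and $x(A)=\sum_{z\in A}x(z)$. Write $\langle x\rangle$ for the sum of the entries weighted by their distances. A number is *fractional* if it is strictly between 0 and 1.

The algorithm maintains arrays $\alpha$ on $\mathcal I\times\mathcal J$, $\beta$ on $\mathcal I\times\mathcal K$, and $\gamma$ on $\mathcal J\times\mathcal K$. It also maintains a collection of disjoint *released paths*, each alternating between $\mathcal J$ and $\mathcal K$. The array $\gamma$ has total zero at every unit of a released path.

For a path $P$ and $\lambda\in[0,1]$, let $P(\lambda)$ be the array with entries $\lambda,1-\lambda,\lambda,\ldots$ along $P$ and zero elsewhere. Interior units of $P$ have total 1. The two ends have totals $\lambda$ and $1-\lambda$ if they are in the same group, and both have total $\lambda$ otherwise.

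Each released path has three parameters $u_P,v_P,w_P\in[0,1]$. They define four arrays, $\gamma^J$, $\gamma^K$, $\mu^J$ and $\mu^K$. Each equals $\gamma$ plus one term for every released path, as given in Table 1.

**Table 1.** The term contributed by a released path $P$.

| Ends of $P$ | $\gamma^J$ | $\mu^J$ | $\gamma^K$ | $\mu^K$ |
|---|---|---|---|---|
| Both in $\mathcal J$ | $P(u_P)$ | $P(w_P)$ | $P(v_P)$ | $P(v_P)$ |
| Both in $\mathcal K$ | $P(u_P)$ | $P(u_P)$ | $P(v_P)$ | $P(w_P)$ |
| One in each | $P(u_P)$ | $P(u_P)$ | $P(v_P)$ | $P(v_P)$ |

Informally, $\alpha$ and $\gamma^J$ form the flow anchored at $\mathcal J$, and $\mu^J$ records the fresh choices of §2.2. The arrays $\beta$, $\gamma^K$ and $\mu^K$ do the same for $\mathcal K$.

The variables are the entries of $\alpha,\beta,\gamma$ and the parameters of the released paths. They lie in $[0,1]$ and satisfy

$$\alpha(i)=\beta(i)=1,\qquad \alpha(j)=\gamma^J(j),\qquad \beta(k)=\gamma^K(k),\qquad \gamma(z)\le1 \tag{1}$$

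for all $i\in\mathcal I$, $j\in\mathcal J$, $k\in\mathcal K$ and $z\in\mathcal J\cup\mathcal K$. The objective is

$$\Psi=\langle\alpha\rangle+\langle\beta\rangle+3\langle\gamma\rangle+\sum_P\bigl\{\langle P(u_P)\rangle+\langle P(v_P)\rangle+\langle P(w_P)\rangle\bigr\}. \tag{2}$$

### 3.4 An approximation algorithm

**Step 1.** Match $\mathcal I$ to $\mathcal J$ at minimum distance with no shortfall in the cells of $\mathcal J$. Separately, do the same for $\mathcal K$. Both are minimum cost flow problems (Karmakar et al. 2019, §3.3). Join the two matches at $\mathcal I$ to form a design $\mathcal B_I$.

**Step 2.** With no released paths, minimize $\Psi$ subject to (1) and $\gamma(A)\ge f(A)$ for every cell. Let $m(A)$ be the resulting value of $\gamma(A)$. Replace these inequalities by $4C$ *quotas*,

$$\mu^J(A)=m(A),\qquad \mu^K(A)=m(A),$$

all of which are initially active.

**Step 3.** Hold fixed every variable, and every total $\gamma(z)$, whose current value is 0 or 1. Subject to this, to (1), and to the active quotas, find a vertex of the feasible region that minimizes $\Psi$. If all variables are integers, go to Step 4. Otherwise perform one of the following operations and repeat Step 3.

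- *Release a path.* Suppose a connected component of the fractional edges of $\gamma$ is a path $P$ whose interior units all have total 1. Then $\gamma$ agrees with some $P(\lambda)$ on $P$. Set $\gamma$ to zero on $P$, and release $P$ with $u_P=v_P=w_P=\lambda$.
- *Drop a quota.* Suppose an active quota $\mu^h(A)=m(A)$, with $h\in\{J,K\}$, has at most ten units $z\in A$ for which $\mu^h(z)$ is fractional. Drop it permanently.

**Step 4.** The arrays are now matchings. For each $i$, follow $\alpha$ to $j^*\in\mathcal J$, then $\gamma^J$ to $k\in\mathcal K$, then $\mu^J$ to $j\in\mathcal J$. The triples $(i,j,k)$ form $\mathcal B_J$. Form $\mathcal B_K$ in the same way from $\beta$, $\gamma^K$ and $\mu^K$. Return whichever of $\mathcal B_I$, $\mathcal B_J$ and $\mathcal B_K$ has the smallest distance.

A unit with a fractional edge in $\gamma$ has no edge equal to 1, so releasing $P$ leaves total zero at its units. Releasing a path changes neither $\Psi$ nor any of the four arrays in Table 1. Hence the current solution is always feasible for the next linear program, and $\Psi$ never increases.

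### 3.5 The algorithm cannot stall

**Lemma 1.** *If the vertex found in Step 3 has a fractional variable, then a path can be released or a quota can be dropped.*

**Proof.** Suppose neither operation is available. We construct a nonzero change in the fractional variables that preserves (1), the active quotas, and all integer totals $\gamma(z)$. Small positive and negative multiples of it are both feasible, which is impossible at a vertex.

The fractional edges of each of $\alpha$, $\beta$ and $\gamma$ form a forest. Otherwise, alternately adding and subtracting around a cycle would give the required change. Call the components $\alpha$-trees, $\beta$-trees and $\gamma$-trees.

A leaf of any of these trees has a fractional total. So every $\alpha$-tree contains at least two units $j\in\mathcal J$ with $\alpha(j)=\gamma^J(j)$ fractional, and similarly for $\beta$-trees. Call $z$ *loose* if $\gamma(z)$ is fractional. A $\gamma$-tree with only two loose units would be a path that could be released. So every $\gamma$-tree has at least three loose units.

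Introduce one unknown for the change in $\gamma(z)$ at each loose unit, and one for the change in each fractional parameter. Keep the other totals $\gamma(z)$ and the other parameters fixed. There is at least one unknown, because some variable is fractional. The unknowns determine the changes in all totals of the four arrays in Table 1. Impose the following homogeneous linear equations.

1. In each $\gamma$-tree, the changes in $\gamma(z)$ have the same sum over its units in $\mathcal J$ as over its units in $\mathcal K$.
2. In each $\alpha$-tree, the changes in $\gamma^J(j)$ sum to zero. In each $\beta$-tree, the changes in $\gamma^K(k)$ sum to zero.
3. For each active quota, $\mu^h(A)$ does not change.

On a tree in a bipartite graph, any changes in the totals that have equal sums on the two sides can be produced by changing the edges; one solves inward from the leaves. Every loose unit lies in a $\gamma$-tree. Every $j$ with $\gamma^J(j)$ fractional lies in an $\alpha$-tree, and every $k$ with $\gamma^K(k)$ fractional lies in a $\beta$-tree. So a nonzero solution of the equations gives the required change. It remains to show that there are more unknowns than independent equations.

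Give each unknown one token, and distribute the tokens as follows.

- A loose unit gives $1/3$ to its $\gamma$-tree, $1/2$ to its $\alpha$-tree or $\beta$-tree, and $1/6$ to its cell.
- A fractional $u_P$ gives $1/2$ to the $\alpha$-tree of each end of $P$ in $\mathcal J$. A fractional $v_P$ gives $1/2$ to the $\beta$-tree of each end in $\mathcal K$.
- A fractional parameter that appears in the column $\mu^J$ or $\mu^K$ of Table 1 gives $1/4$ to the cell of each end of $P$.

By Table 1, no unknown gives more than one token. Every tree receives at least one.

Consider a cell $A$ with $n$ loose units. Let $n_h$ be the number of ends of released paths in $A$ at which $\mu^h$ is fractional. The cell receives $n/6+(n_J+n_K)/4$. If its quota for $\mu^h$ is active, then $n+n_h\ge11$, since that quota cannot be dropped.

If just one of its quotas is active, the cell has one equation and receives at least $11/6$. The same holds if both are active and $n_J=n_K=0$, because the two equations then coincide. In the remaining case both are active and $n_J+n_K\ge1$. The cell then receives at least

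$$\frac{11}{6}+\frac14>2\quad\text{if } n\ge11,\qquad\qquad \frac n6+\frac{2(11-n)}4\ge\frac{13}{6}>2\quad\text{if } n\le10 .$$

So a cell with an active quota receives more tokens than it has distinct equations. If any quota is active, the unknowns outnumber the distinct equations.

Suppose finally that no quota is active. The same conclusion holds unless every unknown gives its whole token to trees. In that case the only unknowns are parameters $u_P$ of paths with both ends in $\mathcal J$, and parameters $v_P$ of paths with both ends in $\mathcal K$. There are no $\gamma$-trees, and there are at most as many equations as unknowns. Each unknown raises the total at one end of its path and lowers it equally at the other. The equations therefore sum to zero and are dependent, so again there is a nonzero solution. ■

### 3.6 Bounds on distance and shortfall

**Proposition 1.** *Under the assumptions of §3.1, the algorithm runs in polynomial time and returns a design $\mathcal B$ with*

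$$\delta_{\mathcal B}\le\tfrac32\,\delta_{\overline{\mathcal B}}$$

*whose shortfall is at most nine in every cell. If fine balance is feasible, the number of units it uses from each cell $A$ is between $f(A)-9$ and $f(A)+9$.*

**Proof.** Released paths are disjoint, and dropped quotas never return. By Lemma 1, Step 3 is performed at most $(J+K)/2+4C+1$ times. The data in each linear program are the distances, the numbers $m(A)$, and small integers. So the running time is polynomial.

At Step 4, $\gamma^J$ matches exactly those units of $\mathcal J$ that $\alpha$ matches. The matchings $\gamma^J$ and $\mu^J$ differ only on paths with both ends in $\mathcal J$. The units of $\mathcal K$ on such paths are interior, so both matchings cover the same units of $\mathcal K$. Hence $\mathcal B_J$ is a design, and it uses $\mu^J(A)$ units from cell $A$. The corresponding statements hold for $\mathcal B_K$.

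Once a total $\mu^h(z)$ is 0 or 1, it never changes. A quota holds exactly until it is dropped. After that, at most ten of its terms change, each by less than one. So at the end

$$|\mu^h(A)-m(A)|<10 .$$

Now $m(A)\ge f(A)$, with equality when fine balance is feasible, and $f(A)$ and the final $\mu^h(A)$ are integers. This proves the claims about balance for $\mathcal B_J$ and $\mathcal B_K$. The design $\mathcal B_I$ is near-fine.

The two matches in Step 1 have distances at most $d_1$ and $d_2$, so

$$\delta_{\mathcal B_I}\le2(d_1+d_2). \tag{3}$$

Consider a triple $(i,j,k)$ of $\mathcal B_J$, obtained through $j^*$. If $j=j^*$, its distance is at most $2\{\delta(i,j^*)+\delta(j^*,k)\}$. If $j\ne j^*$, its distance is at most

$$2\{\delta(i,k)+\delta(j,k)\}\le2\{\delta(i,j^*)+\delta(j^*,k)+\delta(j,k)\},$$

and $(j,k)$ is an edge of $P(w_P)$ for a path with both ends in $\mathcal J$. Summing over triples, and arguing in the same way for $\mathcal B_K$,

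$$\delta_{\mathcal B_J}\le2\Bigl\{\langle\alpha\rangle+\langle\gamma^J\rangle+\sum_{P:\text{ both ends in }\mathcal J}\langle P(w_P)\rangle\Bigr\},$$

$$\delta_{\mathcal B_K}\le2\Bigl\{\langle\beta\rangle+\langle\gamma^K\rangle+\sum_{P:\text{ both ends in }\mathcal K}\langle P(w_P)\rangle\Bigr\}.$$

No path appears in both sums. The design $\overline{\mathcal B}$ is feasible in Step 2, and $\Psi$ never increases. So (2) gives

$$\delta_{\mathcal B_J}+\delta_{\mathcal B_K}\le2\Psi\le2(d_1+d_2+3d_3). \tag{4}$$

Combining (3) and (4),

$$4\delta_{\mathcal B}\le2\delta_{\mathcal B_I}+\delta_{\mathcal B_J}+\delta_{\mathcal B_K}\le6(d_1+d_2+d_3).\qquad■$$

## 4 No polynomial-time algorithm has a smaller factor

### 4.1 A lower bound that allows a generous tolerance

The *total shortfall* of a design is the sum of its shortfalls over all cells. A tolerance of $t$ units in each cell permits a total shortfall of at most $2tC$, so the next result covers every fixed tolerance.

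**Proposition 2.** *For every $\epsilon>0$ there is a $\theta>0$ such that the following holds for every fixed integer $t\ge0$. Unless P = NP, no polynomial-time algorithm always returns a design with total shortfall at most $tC+\theta I$ and distance at most $(3/2-\epsilon)\delta_{\overline{\mathcal B}}$. This remains true when $I=J$, fine balance is feasible, the units are integer points in the plane, and $\delta$ is Euclidean distance, either exact or rounded up to an integer.*

The proof occupies §§4.2–4.4. It starts from the *label cover* problem. An instance has a bipartite graph with vertex sets $U$ and $V$ and edge set $E$, and a map $\pi_e:\{1,\ldots,L\}\to\{1,\ldots,L\}$ for each edge. A labeling $\sigma$ of the vertices satisfies $e=(u,v)$ if $\pi_e\{\sigma(u)\}=\sigma(v)$.

We use the following theorem (Arora et al. 1998; Raz 1998; for bounded degrees, Feige 1998). For every $\eta>0$ there are integers $L$ and $D$ such that, for instances with all degrees between 1 and $D$, it is NP-hard to distinguish two cases:

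- some labeling satisfies every edge;
- every labeling satisfies at most $\eta|E|$ edges.

The idea of the reduction is simple. One unit of $\mathcal I$ is far to the left of the only spare partner in $\mathcal J$, so a sequence of triples must cross the plane. Units of $\mathcal K$ along the route can be used at no extra cost, and units off the route add half as much again. The route encodes a labeling of $U$, and balance encodes a random labeling of $V$.

### 4.2 The construction

Choose $\eta<\epsilon/15$ with $1/\eta$ an integer, and take $L$ and $D$ from the theorem. Set

$$\Gamma=\frac D\eta,\qquad R=\frac{3LD(t+1)}{\eta^2},\qquad H=\frac{DR}\eta,\qquad M=\frac{LD}{\eta^2},\qquad \theta=\frac\eta{3LD},\qquad S=M|E|R .$$

**Positions.** Make a vertical *slab* of width $2R$ for each $u\in U$, each $q\in\{1,\ldots,M\}$, and each edge $e$ at $u$. Arrange the slabs from left to right, ordered first by $u$, then by $q$, then by $e$. The first begins at abscissa 0, and consecutive slabs are separated by gaps of width $\Gamma$. The slabs with the same $(u,q)$ form a *column*.

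For each label $a$, the slab for $(u,q,e)$ contains a horizontal *segment* $(q,e,a)$ at height $aH$. A segment has $R+1$ *sites*, spaced 2 apart across the slab. Each site holds one unit of each group, and its unit of $\mathcal K$ is called a *resident*. Midway between consecutive sites is one *spare* unit of $\mathcal K$. An interval of abscissas between consecutive sites of a segment is a *step*. There are $S$ steps in all.

Finally, place an extra unit of $\mathcal I$ and an extra unit of $\mathcal K$ at the origin. Place an extra unit of $\mathcal J$ at height 0 on the right edge of the last slab. Thus $I=J$.

**Categories.** For each $v\in V$, number its edges $e_1,\ldots,e_d$. For each $q$, make categories $(q,v,s,b)$ for $0\le s\le d$ and $1\le b\le L$. Merge those with $s=0$ into one *source* category, and those with $s=d$ into one *sink* category. In segment $(q,e_s,a)$,

- the residents have category $(q,v,s-1,\pi_{e_s}(a))$;
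- the spares have category $(q,v,s,\pi_{e_s}(a))$.

The extra unit of $\mathcal K$ has a category of its own, with target 1. The target of any other category is its number of residents, decreased by $R$ for a source and increased by $R$ for a sink. These targets are nonnegative, they sum to $I$, and $\mathcal K$ has enough units to meet them. Assign the units of $\mathcal I$, and those of $\mathcal J$, to categories in any way that gives exactly these counts. Fine balance is then feasible.

The construction takes polynomial time. It has $I\le3LS$ and $C\le1+2LM|E|\le3LS/R$. Therefore

$$tC+\theta I\le 2\eta S/D. \tag{5}$$

Apart from the triangle inequality, we use only two facts about $\delta$. It is at least the larger of the horizontal and vertical separations, and it is at most their sum.

### 4.3 When every edge can be satisfied

Let $\sigma$ satisfy every edge. Draw a route that starts at the origin, visits from left to right the sites of all segments $(q,e,\sigma(u))$ with $e=(u,v)$, and ends at the extra unit of $\mathcal J$.

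Match the unit of $\mathcal I$ at each point of the route to the unit of $\mathcal J$ at the next point. If the two points are in one segment, complete the triple with the spare between them. Otherwise use the unit of $\mathcal K$ at the first point. At each site off the route, form a triple from the three units there.

In each segment on the route, $R$ spares replace $R$ residents. Fix $q$ and $v$. Every edge $e=(u,v)$ has $\pi_e\{\sigma(u)\}=\sigma(v)$, so these replacements cancel in all categories except the source, which loses $R$, and the sink, which gains $R$. The design is therefore finely balanced.

Its distance is twice the length of the route. The route crosses fewer than $M|E|$ gaps. It changes height at most $|U|+1\le2|E|$ times, by at most $LH$ each time. Hence

$$\delta_{\overline{\mathcal B}}\le4S+2\Gamma M|E|+4|E|LH\le(4+6\eta)S. \tag{6}$$

### 4.4 When few edges can be satisfied

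Suppose every labeling satisfies at most $\eta|E|$ edges. Let $\mathcal B$ have total shortfall at most $tC+\theta I$. We show that

$$\delta_{\mathcal B}\ge(6-48\eta)S. \tag{7}$$

We may assume $\delta_{\mathcal B}\le6S$.

**Balance forces the use of many spares.** Let $n(q,e,a)$ be the number of spares used in a segment, and $n'(q,e,a)$ the number of its residents left unused. Then $n-n'$ is the number of units of $\mathcal K$ used in the segment minus its number of units of $\mathcal I$. A triple affects these differences only if its units from $\mathcal I$ and $\mathcal K$ are at least $\Gamma$ apart. Such a triple has distance at least $2\Gamma$ and affects at most two segments. Therefore

$$\sum_{q,e,a}|n-n'|\le\delta_{\mathcal B}/\Gamma\le6\eta S/D. \tag{8}$$

Fix $q$ and $v$. Let $N(s,b)$ be the sum of $n(q,e_s,a)$ over labels $a$ with $\pi_{e_s}(a)=b$, and put

$$\Xi(q,v)=\Bigl|R-\sum_bN(1,b)\Bigr|+\sum_{s=1}^{d-1}\sum_b|N(s,b)-N(s+1,b)| .$$

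If $n'$ equaled $n$ in every segment, these terms would be the absolute deviations from target in the source and in the intermediate categories. The design uses exactly $I$ units of $\mathcal K$, so the actual absolute deviations in $\mathcal K$ sum to at most twice the total shortfall. By (5) and (8),

$$\sum_{q,v}\Xi(q,v)\le10\eta S/D. \tag{9}$$

Let $p_{qv}$ be the probability distribution proportional to $N(1,\cdot)$, chosen arbitrarily if $N(1,\cdot)$ vanishes. For every $s$,

$$\sum_b|N(s,b)-Rp_{qv}(b)|\le\Xi(q,v). \tag{10}$$

Each $v$ has at most $D$ edges. So (9) and (10) show that at least $(1-10\eta)S$ spares are used.

**One height per column contains few of them.** Choose any height $a(u,q)H$ in each column. For $e=(u,v)$, inequality (10) gives

$$n\{q,e,a(u,q)\}\le R\,p_{qv}[\pi_e\{a(u,q)\}]+\Xi(q,v).$$

For fixed $q$, label each $u$ by $a(u,q)$, and label each $v$ at random according to $p_{qv}$. The sum over $e$ of the probabilities on the right is the expected number of satisfied edges, which is at most $\eta|E|$. Summing over $q$ and using (9),

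$$\sum_{q}\sum_{e=(u,v)}n\{q,e,a(u,q)\}\le\eta S+10\eta S=11\eta S. \tag{11}$$

**The design contains a route.** Start with the triple containing the extra unit of $\mathcal I$. If its unit of $\mathcal J$ is at a site, pass to the triple containing the unit of $\mathcal I$ at that site, and continue. The first triple has no predecessor, and every other triple has at most one. So no triple repeats, and the sequence ends at the extra unit of $\mathcal J$.

For a step $[x,x+2]$, call the first triple in this sequence whose unit of $\mathcal J$ has abscissa at least $x+2$ the *carrier* of the step. Its unit of $\mathcal I$ has abscissa at most $x$. As the step moves to the right, its carrier never moves backward in the sequence. Call a used spare *free* if it belongs to the carrier of the step containing it. Each step has at most one free spare, and distinct free spares belong to distinct triples.

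Call a column *mixed* if it has free spares at two heights. In the stretch of the sequence between their carriers, inclusive, some triple has units at different heights, because consecutive triples share a site. That triple has distance at least $2H$. The stretches for different mixed columns are disjoint, so there are at most $3S/H$ mixed columns.

A column has at most $DR$ steps, so the mixed columns contain at most $3\eta S$ free spares. By (11), the other columns contain at most $11\eta S$. Hence at least $(1-24\eta)S$ used spares are not free.

**Adding up the distances.** The distance of a triple is at least twice the length of the interval spanned by its abscissas. Count these lengths step by step. The carrier spans the whole step, of length 2. A used spare in that step that is not free belongs to another triple. That triple spans at least half the step, because no unit of $\mathcal I$ has its abscissa strictly inside a step. Thus

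$$\delta_{\mathcal B}\ge2\{2S+(1-24\eta)S\},$$

which is (7).

Since $\eta<\epsilon/15$, we have $(3/2-\epsilon)(4+6\eta)<6-48\eta$. By (6) and (7), an algorithm of the kind described in Proposition 2 would distinguish the two cases of label cover. ■

## 5 Discussion

### 5.1 Summary

For matched triples under the triangle inequality, a tolerance of nine units per cell permits the factor 3/2. Unless P = NP, no larger fixed tolerance permits a smaller constant. The categories are what make this limit 3/2, since §2.1 attains 4/3 without them.

### 5.2 Several nominal covariates

A tolerance also allows several covariates to be balanced at once, without forming their joint categories.

**Proposition 3.** *Under the assumptions of §3.1, suppose there are $p$ nominal covariates, each with its own cells and targets, and some design is near-fine for all of them. Let $\overline{\mathcal B}$ have minimum distance among such designs. In polynomial time one can find a design with distance at most $\frac32\delta_{\overline{\mathcal B}}$ and shortfall less than $12p$ in every cell.*

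**Proof.** In Steps 2 and 3, use quotas for the cells of every covariate. Drop a quota when it has at most $12p$ fractional totals. In Lemma 1, tokens now go to quotas instead of cells. A loose unit gives $1/(12p)$ to each of its $2p$ quotas. A fractional parameter appearing in $\mu^h$ gives $1/(12p)$ to each of the $p$ quotas for $\mu^h$ at each end of its path. No unknown gives more than before, and each active quota receives more than one token. The rest of the proof of the lemma is unchanged.

Replace each match in Step 1 by a simpler form of the same rounding. For $\mathcal J$, minimize $\langle\alpha\rangle$ subject to $\alpha(i)=1$, $\alpha(j)\le1$ and $\alpha(A)\ge f(A)$. The minimum is at most $d_1$. Take the resulting cell totals as quotas. Repeatedly find an optimal vertex, holding integer entries and integer totals $\alpha(j)$ fixed, and drop a quota when it has at most $2p$ fractional totals.

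Suppose a vertex is not integral and no quota can be dropped. Each $j$ with fractional total supplies one unknown, which gives $1/2$ to its $\alpha$-tree and $1/(2p)$ to each of its $p$ quotas. Each tree receives at least one token, and each active quota receives more than one. If no quota is active, tokens are left over. As in Lemma 1, the unknowns outnumber the equations, a contradiction.

So the rounding ends with a match of distance at most $d_1$ and shortfalls less than $2p$. Treat $\mathcal K$ in the same way. Inequalities (3) and (4) then hold as before. ■

### 5.3 Smaller tolerances and larger blocks

The number nine comes from a worst-case count and is not claimed to be the smallest that suffices. We have not studied the algorithm's typical shortfall or its speed on data.

Karmakar et al. (2019) also allow several controls from each group, and more than three groups. The argument in §3 relies on the fact that a triple is determined by two matchings that share a group, and it does not cover those designs. The best factors attainable for them with a fixed tolerance remain to be determined.
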